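# Hybrid expansion–contraction with exact expansions: matching bounds on the worst-case error

Claude

*Autonomous unpublished manuscript*

We determine the worst-case convergence rate of the hybrid expansion–contraction (HEC) method for the $H_\infty$ norm, over continuous-time systems of all dimensions, when every expansion returns a globally rightmost point. Suppose that the slope of the underlying root-finding problem varies by a factor of at most $K>1$. We prove that the error after $N$ outer iterations, relative to the initial error, is at most $(16\log K/N)^{N/2}$. For each $N\geqslant3\log K$, we construct a single-input single-output system of order at most $3N+1$ on which it exceeds $(\log K/(24N))^{N/2}$. For fixed $K$ and high accuracy, HEC can therefore need asymptotically twice as many iterations as suffice for Newton's method. A second construction shows that the iteration bound is sharp, up to an absolute constant, for every expansion routine satisfying the standing assumption of Mitchell and Overton. We also prove a dimension-free linear rate for iterates on a smooth path of locally rightmost points, provided that each contraction starts with a safeguarded Newton step.

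*Keywords:* complex stability radius; spectral value sets; iteration complexity; omitted values.

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ be Hurwitz stable. The system

$$\dot x=Ax+Bw,\qquad z=Cx+Dw \tag{1.1}$$

has transfer matrix $G(\lambda)=C(\lambda I-A)^{-1}B+D$, $H_\infty$ norm $\gamma_\star=\sup_{\omega\in\mathbb R}\|G(\mathrm i\omega)\|$ and stability radius $\varepsilon_\star=1/\gamma_\star$.

For large $n$, the level-set algorithm of Boyd & Balakrishnan (1990) and Bruinsma & Steinbuch (1990) is too expensive. Guglielmi *et al.* (2013) instead applied a Newton-bisection iteration to an approximation of the spectral value set abscissa. Mitchell & Overton (2016) explained how that iteration can break down and replaced it by HEC. They interpreted HEC as a damped Newton method and proved that, under regularity assumptions, it converges quadratically. The method was extended to real perturbations by Guglielmi *et al.* (2017) and to general root-max problems by Mitchell & Van Dooren (2023).

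These rate results are asymptotic. They do not bound the number of iterations spent before fast convergence begins, and to our knowledge no such bound has been given. For Newton's method on convex or concave equations, by contrast, global bounds are familiar from fractional programming (Radzik, 1992). Wang *et al.* (2026) recently showed that, under two-sided slope bounds, its worst-case error $\exp(-N\log N+O(N))$ is minimax optimal. This theory does not cover HEC, whose step depends on the transfer function in an entire half-plane and not just on the function whose root is sought.

We ask how far the asymptotic theorem can be improved to a bound that is uniform over systems. Let $W(N,K)$ be the supremum of the relative error after $N$ iterations, taken over runs with globally rightmost expansions and slope ratio at most $K>1$. Precise definitions are in Section 2. Our main result is

$$\left(\frac{\log K}{24N}\right)^{N/2}<W(N,K)\leqslant\left(\frac{16\log K}{N}\right)^{N/2}\qquad(N\geqslant3\log K). \tag{1.2}$$

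Up to a factor $e^{O(N)}$, this is the square root of the rate of Newton's method. The damping that protects HEC from breakdown thus has a cost that the local order of convergence does not reveal. Our examples depend on $N$, so they do not conflict with quadratic convergence on a fixed regular system. Throughout, we assume exact arithmetic and count outer iterations.

Section 2 restates HEC in terms of values omitted by analytic functions. Sections 3 and 4 prove the two halves of (1.2). Section 5 gives a lower bound that does not depend on how stationary points or roots are selected, and deduces the iteration complexity. Section 6 treats expansions that are only locally optimal.

## 2. Hybrid expansion–contraction and omitted values

We write $\mathcal H$ for the open right half-plane, $\|\cdot\|$ for the 2-norm and $\alpha(\cdot)$ for the spectral abscissa. Put $M(\Delta)=A+B\Delta(I-D\Delta)^{-1}C$. For $\varepsilon\|D\|<1$, the spectral value set $\sigma_\varepsilon$ is the union of the spectra of $M(\Delta)$ over $\|\Delta\|\leqslant\varepsilon$. A point $\lambda\in\overline{\mathcal H}$ belongs to $\sigma_\varepsilon$ exactly when $\|G(\lambda)\|\geqslant1/\varepsilon$ (Mitchell & Overton, 2016, Lemma 2.2). For unit vectors $u,v$ and $\lambda\in\overline{\mathcal H}$,

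$$\det\bigl(\lambda I-M(\varepsilon uv^*)\bigr)=\det(\lambda I-A)\,\frac{1-\varepsilon v^*G(\lambda)u}{1-\varepsilon v^*Du}. \tag{2.1}$$

**ALGORITHM HEC.** The $k$th iterate consists of $\varepsilon_k>0$, unit vectors $u_k,v_k$ and a rightmost eigenvalue $\lambda_k\in\overline{\mathcal H}$ of $M(\varepsilon_ku_kv_k^*)$. Initially, $\varepsilon_0\|D\|<1$ and $\operatorname{Re}\lambda_0>0$. For $k=0,1,\dots$,

1. *Contraction:* choose a root $\varepsilon_{k+1}\in(0,\varepsilon_k]$ of $g_k(\varepsilon)=\alpha(M(\varepsilon u_kv_k^*))$.
2. *Expansion:* with $\varepsilon_{k+1}$ fixed, compute $u_{k+1},v_{k+1},\lambda_{k+1}$.

We write

$$\gamma_k=1/\varepsilon_k,\qquad x_k=\operatorname{Re}\lambda_k,\qquad f_k(\lambda)=v_k^*G(\lambda)u_k,$$

so that $f_k(\lambda_k)=\gamma_k$.

**DEFINITION 2.1** A run is *exact* if, for all $k\geqslant0$, $\lambda_k$ is a globally rightmost point of $\sigma_{\varepsilon_k}$. It is *admissible* if, for all $k\geqslant0$, the largest singular value of $G(\lambda_k)$ is simple and equals $\gamma_k$, and $f_k'(\lambda_k)$ is real and negative.

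In view of (2.1), admissibility is Assumption 3.2 of Mitchell & Overton (2016). Including $k=0$ amounts to beginning with an expansion, as their implementation does. Neither definition restricts which root the contraction selects.

**KEY OBSERVATION 2.2** By (2.1), $f_k$ takes the value $\gamma_{k+1}$ on the imaginary axis and omits it in $\mathcal H$. In particular, $\gamma_k\leqslant\gamma_{k+1}\leqslant\gamma_\star$, and the first inequality is strict if $x_k>0$.

For $x>\alpha(A)$, define

$$m(x)=\sup_{\operatorname{Re}\lambda\geqslant x}\|G(\lambda)\|=\sup_{y\in\mathbb R}\|G(x+\mathrm iy)\|.$$

The two suprema agree by the maximum principle. Hadamard's three-lines theorem, applied to each $v^*Gu$, shows that $m$ is convex. It is also nonincreasing, with limit $\|D\|$. Hence $s(x)=-m'_+(x)$, the negative of the right derivative, is nonincreasing, and it is positive wherever $m(x)>\|D\|$.

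In our examples, $G$ is scalar or diagonal. If $m(x)>\|D\|$ is attained by a single entry $G_{jj}$ at a single point $\lambda$, then by Danskin's theorem $m$ is differentiable at $x$ and

$$s(x)=|G_{jj}'(\lambda)|. \tag{2.2}$$

**LEMMA 2.3** In an exact run, $m(x_k)=\gamma_k$, and $f_k'(\lambda_k)$ is real and at most $-s(x_k)<0$.

*Proof.* We have $\|G\|<\gamma_k$ to the right of $\lambda_k$ and $f_k(\lambda_k)=\gamma_k$, so $m(x_k)=\gamma_k$. Thus $\operatorname{Re}f_k(\lambda)\leqslant m(\operatorname{Re}\lambda)$, with equality at $\lambda_k$. Differentiate vertically and to the right. □

In particular, an exact run is admissible whenever the largest singular values involved are simple.

**DEFINITION 2.4** Given $G$ and $\varepsilon_0>\varepsilon_\star$ with $\varepsilon_0\|D\|<1$, let $\xi_0>0$ solve $m(\xi_0)=\gamma_0$. The *slope ratio*, and the *relative error* of a run, are

$$\kappa=\frac{s(0)}{s(\xi_0)}\in[1,\infty),\qquad E_N=\frac{\gamma_\star-\gamma_N}{\gamma_\star-\gamma_0}\in[0,1].$$

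We let $W(N,K)$ be the supremum of $E_N$ over all exact runs, on systems of any size, with $\kappa\leqslant K$.

The spectral value set abscissa, as a function of $\gamma=1/\varepsilon$, is the inverse of $m$. Hence $\kappa$ measures how much its slope varies between the starting point and the root. In an exact run, $\xi_0=x_0$.

## 3. A dimension-free upper bound

Our key lemma sharpens the three-lines inequality for functions that omit a value.

**LEMMA 3.1** Let $\xi<x$ and $\gamma<w<\Gamma$. Let $f$ be analytic on $\operatorname{Re}\lambda>\xi$, with $\operatorname{Re}f\leqslant\Gamma$ and $f\ne w$ there. Suppose that $\operatorname{Re}f\leqslant\gamma$ on $\operatorname{Re}\lambda\geqslant x$, and that $f(z_0)=\gamma$ for some $z_0$ with $\operatorname{Re}z_0=x$. Then, with $\rho=(\Gamma-w)/(\Gamma-\gamma)$,

$$-\operatorname{Re}f'(z_0)\leqslant\frac{\Gamma-\gamma}{x-\xi}\,(1-\rho^2)\frac{\operatorname{artanh}\rho}{\rho}\leqslant\frac{\Gamma-\gamma}{x-\xi}\,(1-\rho^2)^{2/3}. \tag{3.1}$$

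*Proof.* The function $Z=(\Gamma-f)/(\Gamma-w)$ omits $1$ and satisfies $Z(z_0)=1/\rho$. Its real part is positive by the minimum principle. Therefore

$$Q=\tfrac12\log\frac{Z+1}{Z-1}$$

has an analytic branch on $\operatorname{Re}\lambda>\xi$ with $\operatorname{Re}Q>0$ and $Q(z_0)=c:=\operatorname{artanh}\rho$.

On $\operatorname{Re}\lambda\geqslant x$ we have $\operatorname{Re}Z\geqslant1/\rho>1$, and hence

$$Q=\tfrac12\int_{-1}^1\frac{\mathrm dt}{Z-t}.$$

Let $\mathcal D$ be the closed disc with diameter $[0,1]$. For $a>0$ and $z\neq0$, the conditions $\operatorname{Re}z\geqslant1/a$ and $1/z\in a\mathcal D$ are equivalent. The integrand therefore lies in $(1/\rho-t)^{-1}\mathcal D$. Convexity of $\mathcal D$ gives $Q\in c\mathcal D$, that is, $\operatorname{Re}(1/Q)\geqslant1/c$ on $\operatorname{Re}\lambda\geqslant x$.

On the strip $\xi<\operatorname{Re}\lambda<x$, consider the harmonic function

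$$V(\lambda)=\operatorname{Re}\frac1{Q(\lambda)}-\frac{\operatorname{Re}\lambda-\xi}{c(x-\xi)}.$$

It is bounded below and has nonnegative lower limit at every finite boundary point. By the Phragmén–Lindelöf principle, $V\geqslant0$. Since $V(z_0)=0$, its horizontal derivative at $z_0$ is nonpositive, so

$$-\operatorname{Re}Q'(z_0)\leqslant\frac{c}{x-\xi}.$$

Substituting $Q'(z_0)=\rho f'(z_0)/((\Gamma-\gamma)(1-\rho^2))$ proves the first inequality.

For the second, expand $(\operatorname{artanh}\rho)/\rho$ and $(1-\rho^2)^{-1/3}$ in powers of $\rho^2$. Both series begin with $1$. Their ratios of consecutive coefficients are $(2j+1)/(2j+3)$ and $(j+\frac13)/(j+1)$, and the former never exceeds the latter. □

**THEOREM 3.2** Every exact run satisfies, for all $N\geqslant1$,

$$E_N\leqslant\bigl(\kappa^{9/N}-1\bigr)^{N/2}\qquad\text{and}\qquad E_N\leqslant\left(\frac{16\log\kappa}{N}\right)^{N/2}. \tag{3.2}$$

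*Proof.* We may assume that $\gamma_N<\gamma_\star$. For this proof only, redefine $(x_{N+1},\gamma_{N+1})=(0,\gamma_\star)$. Put $s_k=s(x_k)$, $d_k=\gamma_{k+1}-\gamma_k>0$ and $\tau_k=d_{k+1}/d_k$.

Fix $0\leqslant k<N$. By Key Observation 2.2 and Lemma 2.3, we may apply Lemma 3.1 to $f_k$ with

$$z_0=\lambda_k,\qquad \xi=x_{k+2},\qquad(\gamma,w,\Gamma)=(\gamma_k,\gamma_{k+1},\gamma_{k+2}).$$

Here $\rho=\tau_k/(1+\tau_k)$, and convexity of $m$ gives $(\Gamma-\gamma)/(x_k-\xi)\leqslant s_{k+2}$. Consequently,

$$\frac{s_{k+2}}{s_k}\geqslant\left(\frac{(1+\tau_k)^2}{1+2\tau_k}\right)^{2/3}\geqslant(1+\tau_k^2)^{2/9}. \tag{3.3}$$

The last step follows from

$$(1+\tau)^6-(1+2\tau)^3(1+\tau^2)=2\tau^2+6\tau^3+\tau^4(\tau^2-2\tau+3)\geqslant0\qquad(\tau\geqslant0).$$

Multiplying the inequalities (3.3) gives

$$\prod_{k=0}^{N-1}(1+\tau_k^2)\leqslant\left(\frac{s_Ns_{N+1}}{s_0s_1}\right)^{9/2}\leqslant\kappa^9.$$

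We finish as Rodomanov & Nesterov (2021, Theorem 4.2) do for quasi-Newton methods. Convexity of $t\mapsto\log(1+e^t)$ yields $1+(\prod_k\tau_k)^{2/N}\leqslant\kappa^{9/N}$. Since $\prod_k\tau_k=d_N/d_0\geqslant E_N$, the first bound follows.

If $9\log\kappa\leqslant N$, the second bound follows from $e^t-1\leqslant(e-1)t$ on $[0,1]$ and $9(e-1)<16$. Otherwise it follows from $E_N\leqslant1$. □

The proof requires neither simple singular values nor a smooth path of rightmost points.

**REMARK 3.3** Newton's method for the abscissa, in the variable $\gamma=1/\varepsilon$, is $\gamma_{k+1}=\gamma_k+x_ks_k$, where $m(x_k)=\gamma_k$. By convexity, its iterates never exceed $\gamma_\star$. In the notation of the last proof, convexity also gives $d_k+d_{k+1}\leqslant x_ks_{k+1}$ for $k\leqslant N-2$, and $d_{N-1}+d_N\leqslant x_{N-1}s(0)$. Hence $\prod_k(1+\tau_k)\leqslant\kappa$, and we obtain the standard type of estimate

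$$E_N^{\mathrm{Newton}}\leqslant(\kappa^{1/N}-1)^N. \tag{3.4}$$

We show next that the gap between the exponents in (3.2) and (3.4) cannot be closed.

## 4. A matching lower bound

The construction is motivated by a difference of scales. A notch of depth and width $r$ in the frequency response can stop a contraction short by about $r$. At unit distance from the imaginary axis, however, it changes the transfer function by only $O(r^2)$. We hide one such notch at each of $N$ scales.

### 4.1 *A single notch*

For $0<r\leqslant1/8$, let

$$h(z)=z-\frac{16r^2}{z+1}+\frac{2r^2}{z+2r},\qquad\beta=\frac{h(1)-h(0)}{1-r}.$$

**LEMMA 4.1** The function $h$ has the following properties.

1. $\operatorname{Re}h(z)>h(0)+\operatorname{Re}z-r$ on $\overline{\mathcal H}$.
2. $\operatorname{Re}h(1+\mathrm iy)>h(1)$ for real $y\neq0$.
3. If $z\in\overline{\mathcal H}$ and $h(z)$ is real, then $z$ is real.
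4. $h'(1)>1$, $\;1<\beta\leqslant1+12r^2$ and $\beta r<1$.

*Proof.* Part 1 follows from $h(0)=r-16r^2$ and $\operatorname{Re}h(z)>\operatorname{Re}z-16r^2$. For part 2, put $b=1+2r$. Then

$$\operatorname{Re}h(1+\mathrm iy)-h(1)=2r^2y^2\left(\frac4{4+y^2}-\frac1{b(b^2+y^2)}\right).$$

The first fraction is at least $1/(1+y^2)$, and the second is less than this. Part 3 follows from

$$\operatorname{Im}h(z)=\operatorname{Im}z\left(1+\frac{16r^2}{|z+1|^2}-\frac{2r^2}{|z+2r|^2}\right),$$

where the bracket is at least $1/2$. Finally, $h'(1)=1+4r^2-2r^2/b^2$ and $\beta=1+(8+2/b)r^2/(1-r)$, which give part 4. □

### 4.2 *Notches at $N$ scales*

**THEOREM 4.2** Let $K>1$, and let $N\geqslant3\log K$ be an integer. There are a stable system of order at most $3N+1$, with $D=0$, and a starting level $\varepsilon_0$, with $\kappa<K$, such that every exact run from $\varepsilon_0$ satisfies

$$E_N>\left(\frac{\log K}{24N}\right)^{N/2}.$$

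The system can be chosen either real with a diagonal transfer matrix, or complex with one input and one output.

*Proof.* Take $r=(\log K/(24N))^{1/2}<1/8$.

*The diagonal system.* Set $\xi_k=r^k$ for $0\leqslant k\leqslant N$. For a small $\mu>0$, let $\phi$ be the continuous piecewise linear function on $[0,1]$ with $\phi(0)=1$ and with slope

$$\mu\beta^{2N}\ \text{ on }[0,\xi_N],\qquad\mu\beta^{2k+1}\ \text{ on }[\xi_{k+1},\xi_k]\quad(0\leqslant k<N).$$

It is increasing and concave. Put $\varepsilon_k=\phi(\xi_k)$; we shall show that these are the HEC iterates. Define

$$q_k(\lambda)=\varepsilon_{k+1}+\mu\beta^{2k}r^k\bigl(h(\lambda/r^k)-h(0)\bigr)\quad(0\leqslant k<N),\qquad q_N(\lambda)=1+\mu\beta^{2N}\lambda,$$

and let $G=\operatorname{diag}(1/q_0,\dots,1/q_N)$. By construction, $q_k(\xi_k)=\varepsilon_k$ for $k\leqslant N$, and $q_k(0)=\varepsilon_{k+1}$ for $k<N$.

For $j<N$, Lemma 4.1(1) gives $\operatorname{Re}q_j(\lambda)>\ell_j(\operatorname{Re}\lambda)$ on $\overline{\mathcal H}$, where

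$$\ell_j(x)=\varepsilon_{j+1}+\mu\beta^{2j}(x-\xi_{j+1}).$$

Comparing slopes shows that $\ell_j\geqslant\phi$ on $[0,\xi_{j+1}]$. If $j\geqslant1$, then

$$\ell_j(\xi_{j-1})-\phi(\xi_{j-1})=\mu(1-r)r^{j-1}\beta^{2j-1}(\beta-1)(1-\beta r)>0,$$

and comparing slopes again gives $\ell_j>\phi$ on $[\xi_{j-1},1]$. Also, $q_N>\phi$ on $(\xi_N,1]$. Hence

$$\operatorname{Re}q_j(\xi_k+\mathrm iy)>\varepsilon_k\qquad(j\neq k,\ y\in\mathbb R). \tag{4.1}$$

The same bounds give $\operatorname{Re}q_j\geqslant1$ on $\overline{\mathcal H}$, strictly for $j<N$. Thus $G$ is stable and strictly proper, and has order at most $3N+1$. Its norm $\gamma_\star=1$ is attained only by the last entry, and only at $\lambda=0$.

*The run.* By (4.1), Lemma 4.1(2) and the form of $q_N$, we have $m(\xi_k)=1/\varepsilon_k$. This value is attained only by entry $k$, and only at $\lambda=\xi_k$. An exact expansion at level $\varepsilon_k$ therefore gives $\lambda_k=\xi_k$ and $f_k=1/q_k$.

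For $k<N$, any root in the next contraction is a real value of $q_k$ on the imaginary axis. By Lemma 4.1(3), it must be $q_k(0)=\varepsilon_{k+1}$. This identifies the iterates, and concavity of $\phi$ gives

$$E_N=\frac{\varepsilon_0}{\varepsilon_N}\cdot\frac{\phi(r^N)-\phi(0)}{\phi(1)-\phi(0)}>r^N.$$

By (2.2), $\kappa=\beta^{2N}\varepsilon_0^2/h'(1)$. Now $\beta^{2N}\leqslant e^{24r^2N}=K$ and $h'(1)>1$, while $\varepsilon_0\to1$ as $\mu\to0$. So $\kappa<K$ for small $\mu$.

*The scalar system.* We give the entries different phases and use the standard device of separating them in frequency. Decrease $\mu$ until $1/\varepsilon_0>\cos(2\pi/(N+1))$, and set

$$c_j=e^{2\pi\mathrm ij/(N+1)},\qquad G^\Omega(\lambda)=\sum_{j=0}^N\frac{c_j}{q_j(\lambda-\mathrm ij\Omega)}.$$

A superscript $\Omega$ will denote quantities belonging to this system. For some $\eta>0$, each $1/q_j$ is analytic and $O(1/(1+|\lambda|))$ on $\operatorname{Re}\lambda\geqslant-\eta$. At any point of this half-plane, all but at most one term of $G^\Omega$ are therefore $O(1/\Omega)$. This has two consequences as $\Omega\to\infty$.

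(a) $m^\Omega\to m$ uniformly on $[-\eta,\infty)$.

(b) If $0\leqslant\operatorname{Re}z^\Omega\leqslant1$ and $G^\Omega(z^\Omega)$ stays away from zero, then along a subsequence $z^\Omega-\mathrm ij\Omega\to z$ and $G^\Omega(z^\Omega)\to c_j/q_j(z)$, for some $j$ and $z$.

Start at $\varepsilon_0^\Omega=1/m^\Omega(1)$. One-sided derivatives of convergent convex functions converge at interior points where the limit is differentiable. So (a) gives $\kappa^\Omega\to\kappa$.

Take any sequence $\Omega\to\infty$, with an exact run for each $\Omega$. We claim that $\gamma_k^\Omega\to\gamma_k$ for $k\leqslant N$. This holds for $k=0$. Suppose that it holds for some $k<N$. Then $x_k^\Omega\to\xi_k$ by (a). By (b) and uniqueness of the maximizer in the diagonal system, $G^\Omega(\lambda_k^\Omega)\to c_k\gamma_k$. Thus $f_k^\Omega$ is $G^\Omega$ times a unimodular constant that tends to $\bar c_k$.

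Let $\gamma\geqslant1/\varepsilon_0$ be a cluster value of the bounded sequence $\gamma_{k+1}^\Omega$. Key Observation 2.2 and (b) give $q_j(\mathrm iy)=c_j\bar c_k/\gamma$ for some $j$ and real $y$. Since $\operatorname{Re}q_j\geqslant1$, we get $\operatorname{Re}(c_j\bar c_k)\geqslant1/\varepsilon_0$, which forces $j=k$. Lemma 4.1(3) then gives $y=0$ and $\gamma=\gamma_{k+1}$, proving the claim.

It follows that $E_N^\Omega\to E_N>r^N$. The runs were arbitrary, so for all large $\Omega$ we have $\kappa^\Omega<K$ and $E_N^\Omega>r^N$ for every exact run. □

Theorems 3.2 and 4.2 together prove (1.2).

## 5. A lower bound for every admissible run

A local expansion routine need not follow the exact runs of Theorem 4.2. We now construct systems that leave an admissible run no choice. We do not estimate their order.

**THEOREM 5.1** Let $K>1$, $N\geqslant1$ and $0<a<1$. Put $t=K^{-(1-a)/a}$, and let $\varrho<(a^N-t)/(1-t)$. There are a stable complex single-input single-output system and a level $\varepsilon_0$, with $\kappa<K$, such that all admissible runs from $\varepsilon_0$ are exact, generate the same sequence $\{\varepsilon_k\}$, and satisfy $E_N>\varrho$.

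*Proof.* For $0<\vartheta<\pi/2$, put $b=\tan(a(\pi/2-\vartheta))$ and $r=b\tan\vartheta$. Since $r\to a$ as $\vartheta\to\pi/2$, we can choose $\vartheta$ and $X>0$ such that

$$(1+X)^a<K,\qquad\frac{r^N-(1+X)^{a-1}}{1-(1+X)^{a-1}}>\varrho. \tag{5.1}$$

The function $\Psi(z)=e^{\mathrm ia\vartheta}z^{1-a}$ maps $\mathcal H$ into the open sector

$$\mathcal S=\{w:\operatorname{Re}w>0,\ \operatorname{Re}w>b\operatorname{Im}w\}.$$

*The system.* For $R>1$, let $\Psi_R(\zeta)=\Psi(1+R(1+\zeta)/2)$. It is analytic on $|\zeta|<1+2/R$, where

$$\operatorname{Re}\left(1+\frac{\zeta\Psi_R''}{\Psi_R'}\right)=1-a\operatorname{Re}\frac{\zeta}{\zeta+1+2/R}>\frac12.$$

Choose $\mu>0$ so that $\mu|\Psi_R|<1/R$ on the disc $|\zeta|\leqslant1+1/R$. The Taylor polynomials of $e^{-\mu\Psi_R}$ converge uniformly on this disc, together with their derivatives. We can therefore choose one of them, $p$, such that on this disc $\Phi=-\mu^{-1}\log p$ takes values in $\mathcal S$ and satisfies

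$$\mu|\Phi|<\frac1R,\qquad|\Phi-\Psi_R|+|\Phi'-\Psi_R'|<\frac1R,\qquad\Phi'\ne0,\qquad\operatorname{Re}\left(1+\frac{\zeta\Phi''}{\Phi'}\right)>0.$$

With $\zeta=(\lambda-R)/(\lambda+R)$, set $G(\lambda)=p(\zeta)$ and $F(\lambda)=\Phi(\zeta)$. Then $G$ is proper, its only pole is $-R$, and $G=e^{-\mu F}$ on $\overline{\mathcal H}$. As $R\to\infty$, we have $F(\lambda)\to\Psi(1+\lambda)$ and $F'(\lambda)\to\Psi'(1+\lambda)$, uniformly on compact subsets of $\overline{\mathcal H}$.

*The expansions.* The last two conditions on $\Phi$ make it a convex univalent function. Such a function maps each closed disc inside its domain onto a convex set whose boundary has positive curvature. For concentric discs, see Duren (1983, Section 2.5); the general case follows by composing with an automorphism of the disc.

Hence, for $x\geqslant0$, the image $\mathcal C_x$ of $\{\operatorname{Re}\lambda\geqslant x\}\cup\{\infty\}$ under $F$ is compact and strictly convex. At its boundary point $F(x+\mathrm iy)$, the number $F'(x+\mathrm iy)$ is an inner normal. So $F'(\lambda)>0$ holds exactly when $F(\lambda)$ is the unique leftmost point of $\mathcal C_{\operatorname{Re}\lambda}$. Equivalently, $\lambda$ is the unique maximizer of $|G|$ on its half-plane, including $\infty$. Since $f_k'/f_k=-\mu F'$, every admissible run is exact.

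The argument of $\Psi'(1+x+\mathrm iy)$ decreases strictly in $y$ and vanishes at $y=(1+x)\tan\vartheta$. For large $R$, the intermediate value theorem thus gives a point $\lambda(x)$ with real part $x$ and $F'(\lambda(x))>0$ for every $x\in[0,X]$. It also shows that $\lambda(x)\to x+\mathrm i(1+x)\tan\vartheta$ uniformly. Consequently, uniformly on $[0,X]$,

$$F(\lambda(x))\to e^{\mathrm i\vartheta}\left(\frac{1+x}{\cos\vartheta}\right)^{1-a},\qquad F'(\lambda(x))\to(1-a)\left(\frac{1+x}{\cos\vartheta}\right)^{-a}. \tag{5.2}$$

Take $\varepsilon_0=1/|G(\lambda(X))|$. Uniqueness of the maximizer gives $\varepsilon_0|D|<1$. Since $G\to1$ uniformly on $\overline{\mathcal H}$, (2.2) and (5.2) give $\kappa\to(1+X)^a<K$.

*The contractions.* Put $w_k=\mu^{-1}\log\varepsilon_k=\operatorname{Re}F(\lambda_k)$. Because $\mu|F|<1$, the equation $\varepsilon f_k(\lambda)=1$ is equivalent on $\overline{\mathcal H}$ to

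$$F(\lambda)=\mu^{-1}\log\varepsilon+\mathrm i\operatorname{Im}F(\lambda_k).$$

The contraction therefore moves left from $F(\lambda_k)$ to the boundary of $\mathcal C_0$. By strict convexity, its root is unique. Since $\mathcal C_0\subset\mathcal S$, (5.2) gives

$$w_{k+1}>b\operatorname{Im}F(\lambda_k)=(r+o(1))\,w_k\qquad(R\to\infty).$$

Also, $w_\star=\operatorname{Re}F(\lambda(0))$ satisfies $w_\star/w_0\to(1+X)^{a-1}$. Finally, $\mu w_0\to0$, so

$$E_N=(1+o(1))\,\frac{w_N-w_\star}{w_0-w_\star}.$$

By (5.1), this exceeds $\varrho$ for large $R$. □

Positive curvature and the implicit function theorem make $\lambda(x)$ analytic. These systems therefore satisfy the hypotheses of the quadratic convergence theorem of Mitchell & Overton (2016, Theorem 4.4). Nevertheless, letting $a\to1$ shows that $E_N$ can exceed any number smaller than $1-N/\log K$.

**COROLLARY 5.2** For $K>1$ and $0<\delta\leqslant1/4$, let $N(\delta,K)$ be the least $N$ with $W(N,K)\leqslant\delta$. Then

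$$\frac\nu2<N(\delta,K)\leqslant\lceil16\nu\rceil,\qquad\text{where}\quad\nu=\frac{\log(1/\delta)}{\log\bigl(1+\log(1/\delta)/\log K\bigr)}.$$

The lower bound holds for every admissible run from a suitable level on a suitable system. Moreover, for fixed $K$ and $\delta\to0$,

$$N(\delta,K)=(2+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}. \tag{5.3}$$

*Proof.* Put $u=\log(1/\delta)/\log K$. The inequality $\log(1+u)\leqslant u/\sqrt{1+u}$ gives $\nu\geqslant\sqrt{1+u}\,\log K$. For $N\geqslant16\nu$, Theorem 3.2 yields $E_N\leqslant(1+u)^{-N/4}\leqslant\delta$.

For the lower bound, note that $E_0=1$, and take $a=1/(1+u)$ in Theorem 5.1, so that $t=\delta$. If $1\leqslant N\leqslant\nu/2$, then $a^N\geqslant\sqrt\delta\geqslant2\delta$, so we may take $\varrho=\delta$.

Finally, (1.2) gives $\log W(N,K)=-\frac12N\log N+O(N)$, which implies (5.3). □

By (3.4), Newton's method needs at most $(1+o(1))\log(1/\delta)/\log\log(1/\delta)$ iterations on the same class.

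## 6. Locally rightmost expansions

Admissibility alone implies no uniform rate. To see this, choose $\varepsilon_0>a_0>\dots>a_N>0$ and $\Omega>2\varepsilon_0$, and let

$$G=\operatorname{diag}\bigl(1/(\lambda+a_j-\mathrm ij\Omega)\bigr)_{j=0}^N.$$

For $\varepsilon\leqslant\varepsilon_0$, the set $\sigma_\varepsilon$ is a union of disjoint discs. Selecting the rightmost point of disc $k$ at step $k\leqslant N$ is admissible and gives $\varepsilon_{k+1}=a_k$. Thus $E_N$ can be arbitrarily close to $1$ while $\kappa=(\varepsilon_0/a_N)^2$ stays fixed.

We can, however, bound the damping in each step. By (2.1), the Newton iterate for $g_k$ in an admissible run, computed from the eigenvalue $\lambda_k$, is

$$\varepsilon_k^{\mathrm N}=\varepsilon_k-\varepsilon_k^2x_k|f_k'(\lambda_k)|.$$

The next assumption describes the first step of a safeguarded Newton-bisection routine.

**ASSUMPTION 6.1** The contraction first tests $\varepsilon'=\max(\varepsilon_k^{\mathrm N},\varepsilon_k/2)$. It returns a root in $(0,\varepsilon']$ if $g_k(\varepsilon')\geqslant0$, and a root in $(\varepsilon',\varepsilon_k)$ otherwise.

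**LEMMA 6.2** Under Assumption 6.1, every admissible run satisfies

$$\gamma_{k+1}-\gamma_k\geqslant\tfrac1{15}\min\{x_k|f_k'(\lambda_k)|,\ \gamma_k\}.$$

*Proof.* We use the sharp form of Landau's theorem (Hempel, 1979; Jenkins, 1981): if $F$ is analytic on the unit disc and omits $0$ and $1$, then

$$|F'(0)|\leqslant2|F(0)|\bigl(\bigl|\log|F(0)|\bigr|+c_0\bigr),\qquad c_0=\frac{\Gamma(1/4)^4}{4\pi^2}<4.38.$$

We may assume that $x_k>0$. With $d=x_k|f_k'(\lambda_k)|$ and $\gamma'=1/\varepsilon'$, the definition of $\varepsilon'$ gives

$$\min\{d,\gamma_k\}\leqslant\gamma'-\gamma_k\leqslant2d.$$

It suffices to show that $\theta=(\gamma_{k+1}-\gamma_k)/(\gamma'-\gamma_k)$ is at least $1/15$. If $g_k(\varepsilon')\geqslant0$, then $\theta\geqslant1$. Otherwise $0<\theta<1$, and $f_k$ omits both $\gamma_{k+1}$ and $\gamma'$ in $\mathcal H$. Apply Landau's theorem to $(f_k-\gamma_{k+1})/(\gamma'-\gamma_{k+1})$ composed with $\zeta\mapsto\lambda_k+2x_k\zeta/(1-\zeta)$. This gives

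$$\frac12\leqslant\frac d{\gamma'-\gamma_k}\leqslant\theta\left(\left|\log\frac\theta{1-\theta}\right|+4.38\right).$$

For $\theta\leqslant1/15$, the right-hand side is at most $(\log15+4.38)/15<1/2$. Hence $\theta>1/15$. □

**THEOREM 6.3** Let $\lambda(\varepsilon)$, $\tilde\varepsilon\leqslant\varepsilon\leqslant\varepsilon_0$, be a twice continuously differentiable path in $\overline{\mathcal H}$ of locally rightmost points of $\sigma_\varepsilon$, with $\operatorname{Re}\lambda(\tilde\varepsilon)=0$. At each point, suppose that $1/\varepsilon$ is a simple largest singular value of $G$, with right and left singular vectors $u,v$, and that $\lambda(\varepsilon)$ is a simple eigenvalue of $M(\varepsilon uv^*)$.

Then $\|G\|$ along the path is a decreasing function $\tilde m(x)$ of $x=\operatorname{Re}\lambda$. Under Assumption 6.1, an admissible run with $\lambda_k=\lambda(\varepsilon_k)$ for all $k$ satisfies

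$$\tilde\gamma-\gamma_N\leqslant\tilde\kappa^2\left(\tfrac{15}{16}\right)^N(\tilde\gamma-\gamma_0),\qquad\text{where}\quad\tilde\gamma=\frac1{\tilde\varepsilon},\quad\tilde\kappa=\frac{\tilde m'(0)}{\tilde m'(x_0)}.$$

*Proof.* The function $\psi(x,y)=\log\|G(x+\mathrm iy)\|$ is subharmonic, and it is smooth near the path. At each point of the path its gradient is that of $\log|v^*Gu|$, which touches it from below. At a locally rightmost point with the stated simplicity properties, $v^*G'u$ is real and negative (Mitchell & Overton, 2016, Lemma 2.11). Hence $\psi_x<0$ and $\psi_y=0$ on the path. Moreover, $\psi_{yy}\leqslant0$ there, since otherwise nearby points with the same real part would be interior to $\sigma_\varepsilon$.

Differentiating $\psi=-\log\varepsilon$ shows that $\mathrm dx/\mathrm d\varepsilon>0$, so the path is a graph $y=y(x)$ and $\tilde m$ is decreasing. Differentiating $\psi_y=0$ gives $\psi_{xy}=-\psi_{yy}y'$. Therefore

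$$(\log\tilde m)''=\psi_{xx}-\psi_{yy}(y')^2\geqslant-\psi_{yy}\bigl(1+(y')^2\bigr)\geqslant0.$$

Put $s_k=-\tilde m'(x_k)=|f_k'(\lambda_k)|$ and $q=s_k/s_{k+1}\leqslant1$. Lemma 6.2 leaves two cases.

- If $\gamma_{k+1}-\gamma_k\geqslant x_ks_k/15$, convexity gives $x_{k+1}\leqslant(1-q/15)x_k$, and we have $q(1-q/15)\leqslant14/15$.
- If $\gamma_{k+1}\geqslant16\gamma_k/15$, log-convexity gives $q\leqslant15/16$, and we have $x_{k+1}\leqslant x_k$.

In both cases, $x_{k+1}/s_{k+1}\leqslant\frac{15}{16}x_k/s_k$. Writing $\tilde s=-\tilde m'(0)$, we obtain

$$\tilde\gamma-\gamma_N\leqslant\tilde sx_N\leqslant\tilde s^2\frac{x_N}{s_N}\leqslant\tilde\kappa^2\left(\tfrac{15}{16}\right)^Nx_0s_0.$$

Convexity gives $x_0s_0\leqslant\tilde\gamma-\gamma_0$, which completes the proof. □

The systems of Theorem 5.1 satisfy these hypotheses with $\tilde\kappa=\kappa$. At any fixed relative accuracy $\delta\leqslant1/4$, the resulting bound of $O(1+\log\tilde\kappa)$ iterations is therefore sharp as well.

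## 7. Conclusion

With globally rightmost expansions and slope ratio at most $K$, the worst-case relative error of HEC is $(\Theta(\log K/N))^{N/2}$ for $N\geqslant3\log K$, uniformly over all dimensions. The corresponding iteration count is unavoidable, up to an absolute constant, for every admissible implementation. We have not determined the best constant in the base of (1.2), nor whether the exponent $N/2$ is attained when the expansions are computed by the particular rank-one iteration of Guglielmi *et al.* (2013).
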